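\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Wbar}{\overline{\mathbf{W}}_N}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{An Elementary Proof of Spectral Concentration\\ on Dense and Sparse Graphs}
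\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of eigenvalue and eigenvector concentration in the dense-sparse graph model of Ruiz, Huang and Villar. The randomness of the edges is controlled by two Gaussian integrals, with no matrix concentration inequality, net or moment count. The original theorem is false as printed, so we prove it in corrected form and show by examples that each correction is needed. The proof improves the eigenvector constant, removes a logarithm, and requires no lower bound on the graph size. It yields the printed error term on the whole range of sparsity levels where that term is valid, up to a constant factor in the range.
\end{abstract}

\section{Introduction} \label{sec:intro}

Spectral embeddings recover the communities of a random graph when its leading eigenvectors stay close to those of the model that generated it. To study how sparsity affects this, Ruiz, Huang and Villar \cite{rhv} sample a graph from a kernel on $\R^2$ along a grid of spacing $\gamma$. Their main theorem \cite[Thm.~1]{rhv} bounds the differences between the eigenvalues and eigenvectors of the graph and those of the kernel. Its proof imports three results: a bound on the norm of a random matrix, a variant of the Courant-Fischer theorem, and the Davis-Kahan theorem for arbitrary separated spectral sets, with constant $\pi/2$.

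We prove the theorem without importing any of these. The main step is the inequality
\[
\E \exp\big(\op{\bA-\E\bA}^2/4\big) \leq 2^n
\]
for the adjacency matrix $\bA$ of any $n$-node graph with independent edges (Prop.~\ref{prop:noise}). It follows in a few lines from the Gaussian integral and $ab\leq (a^2+b^2)/2$. The eigenvalue bound is then a dimension count, and the eigenvector bound is the Pythagorean theorem (Prop.~\ref{prop:perturb}). Beyond calculus and basic probability, we use only the spectral theorem.

The statement in \cite{rhv} cannot be proved verbatim. Its tail assumption is too weak, its noise term has the scaling of a kernel on the unit square, and its eigenvalues must be ordered by sign (Sec.~\ref{sec:ex}). Thm.~\ref{thm:main} corrects these three points and is otherwise at least as strong as the original. For completeness, we also prove the second result of \cite{rhv}, on graph convolutions (Thm.~\ref{thm:power}).

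\medskip
\noindent\textbf{Related work.} The splitting of the error into discretization, noise and tail, and the estimate of the discretization term, are from \cite{rhv}. The noise term is handled there by a bound of order $\sqrt{n\log n}$ quoted from \cite{rcr}, of the kind given by matrix concentration inequalities \cite{oliveira,chung}. Bounds of order $\sqrt n$ are classical and are usually proved with a net of the sphere \cite[Sec.~4.4]{vershynin}; the variational principle is another way to bound such norms \cite{zhiv}. The work closest to ours is by Liu, Power and Chen \cite{lpc}, who average the moment generating function over two spheres and estimate the average through an inequality for ratios of Bessel functions. The tail bound that we draw from Prop.~\ref{prop:noise} is, with the same constants, the case $\sigma^2=\varepsilon^2=1/2$ of their Thm.~4. Our contribution at this step is the shorter proof, in which the one-line inequality \eqref{eqn:amgm} replaces the Bessel estimates. Writing the exponential of a squared norm as a Gaussian average is a standard device, used for vectors in \cite{hkz}, and the scalar estimate is Hoeffding's \cite{hoeffding}. Prop.~\ref{prop:perturb} reproduces the classical arguments for Weyl's inequality \cite{weyl} and for the one-vector case of the $\sin\theta$ theorem \cite{dk}; see also \cite{yws}.

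\section{Preliminary Definitions} \label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and $L^2$ norms, $\op{\cdot}$ for the operator norm, and $\log$ for the natural logarithm. A \textit{kernel} is a symmetric function $\bW\in L^2(\R^2)$. We identify it with the compact self-adjoint operator $f\mapsto\int\bW(\cdot,v)f(v)dv$. By Cauchy-Schwarz, $\op{\bW}\leq\|\bW\|$.

\subsection{The Graph Model and Its Induced Kernels}

\begin{definition}[Dense-Sparse Graph Model (DSGM) \cite{rhv}] \label{def:dsgm}
Fix a kernel $\bW:\R^2\to[0,1]$, a spacing $\gamma>0$ and $N\geq2$. Define the grid points $u_i=(i-\lfloor N/2\rfloor-1/2)\gamma$, $1\leq i\leq N$. The undirected graph $\bG_N$ contains each edge $\{i,j\}$, $i\leq j$, independently with probability $\bW(u_i,u_j)$.
\end{definition}

Let $n=N-1$ and $I_i=[u_i,u_{i+1})$ for $1\leq i\leq n$. A symmetric matrix $\bM\in\R^{n\times n}$ defines the step kernel
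\[
\bS_\bM(u,v)=\sum_{i,j=1}^{n}[\bM]_{ij}\,\Ind(u\in I_i)\,\Ind(v\in I_j).
\]
This operator has matrix $\gamma\bM$ in the orthonormal system $\gamma^{-1/2}\Ind(\cdot\in I_i)$ and vanishes on its orthogonal complement. Hence
\begin{equation} \label{eqn:scale}
\op{\bS_\bM}=\gamma\op{\bM}.
\end{equation}
Let $\bA$ be the adjacency matrix of the first $n$ nodes of $\bG_N$, and let $\bP=\E\bA$. As in \cite{rhv}, the kernel \textit{induced} by $\bG_N$ is $\bW_N=\bS_\bA$. Its mean $\Wbar=\bS_\bP$ is the deterministic kernel equal to $\bW(u_i,u_j)$ on $I_i\times I_j$.

\subsection{Eigenvalues and Eigengaps}

We order eigenvalues by sign, which is the convention of the proof in \cite[Prop.~1]{rhv}. The list $\lambda_1(\bW)\geq\lambda_2(\bW)\geq\ldots\geq0$ consists of the positive eigenvalues with multiplicity, padded with zeros if there are finitely many, and $\lambda_{-k}(\bW)=-\lambda_k(-\bW)$. For $k\in\mathbb{Z}\setminus\{0\}$, the \textit{eigengap} is
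\begin{equation} \label{eqn:gap}
\delta_k=\inf_{i\neq k}\min\big\{|\lambda_k(\bW)-\lambda_i(\bW_N)|,\ |\lambda_k(\bW_N)-\lambda_i(\bW)|\big\}.
\end{equation}
If $\delta_k>0$, then $\lambda_k(\bW)$ and $\lambda_k(\bW_N)$ are nonzero, because both lists tend to zero. In that case $\varphi_k(\bW)$ and $\varphi_k(\bW_N)$ denote corresponding unit eigenfunctions, with signs chosen so that their inner product is nonnegative. The formula printed in \cite{rhv} does not exclude $i=k$. This can only decrease $\delta_k$, so our bounds also hold under that reading.

\section{Main Results} \label{sec:main}

We first state the concentration theorem, then compare it with the statement in \cite{rhv}, and finally turn to graph convolutions.

\subsection{Concentration of Eigenvalues and Eigenvectors}

For $\chi\in(0,1)$, let
\[
\beta(\chi,N)=\sqrt{N\log(2N/\chi)},\qquad
\rho(\chi,N)=\min\Big\{n,\ 2\sqrt{n\log2+\log(1/\chi)}\Big\}.
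\]
The first is the constant used in \cite{rhv}; see \cite[Def.~7]{rcr} and \cite[Def.~3]{crr}. The second is the one our proof produces.

\begin{theorem}[Spectral concentration in the DSGM] \label{thm:main}
Let $\bG_N$ be as in Def.~\ref{def:dsgm} and let $0\leq c\leq\lfloor N/2\rfloor\gamma-\gamma/2$. Put $Q=[c_-,c]^2$, where $c_-$ is the smallest grid point with $c_-\geq-c$. Suppose that:
\begin{enumerate}
\item $|\bW(u,v)-\bW(u',v')|\leq A_w(|u-u'|+|v-v'|)$ on $[-c,c]^2$;
\item $\|\bW-\Wbar\|_{L^2(\R^2\setminus Q)}\leq\epsilon(c)$.
\end{enumerate}
Define
\[
\eta=4A_wc\gamma+\gamma\rho(\chi,N)+\epsilon(c)\ \leq\ 2A_wN\gamma^2+\gamma\rho(\chi,N)+\epsilon(c).
\]
With probability at least $1-\chi$, for all $k$ simultaneously,
\begin{equation} \label{eqn:conclusion}
|\lambda_k(\bW_N)-\lambda_k(\bW)|\leq\eta
\qquad\text{and, if }\delta_k>0,\qquad
\|\varphi_k(\bW_N)-\varphi_k(\bW)\|\leq\frac{\sqrt2}{\delta_k}\,\eta .
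\end{equation}
Moreover, $\rho(\chi,N)\leq\beta(\chi,N)$ always, and $\gamma\rho(\chi,N)\leq\beta(\chi,N)N^{-1}$ whenever
\begin{equation} \label{eqn:range}
N\gamma\leq\max\Big\{1,\ \tfrac12\sqrt{\log_2(2N)}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Assumption 2 is a deterministic tail condition. If $N$ is even and $c$ takes its largest value, then $Q=[-c,c]^2$ and $\Wbar$ vanishes outside $Q$. The assumption then says that $\bW$ has $L^2$ norm at most $\epsilon(c)$ outside $[-c,c]^2$. For any $c$ one may take $\epsilon(c)^2=\int_{\R^2\setminus Q}(\bW^2+\Wbar^2)$, the tail integral of $\bW^2$ plus its Riemann sum.

Assumption 1 is used only within the cells $I_i\times I_j$. This matters for the block kernels of \cite[Def.~3]{rhv}, which jump across the axes. If $\bW$ is $A_w$-Lipschitz only on each open quadrant of $[-c,c]^2$, the theorem holds with $2\sqrt{c\gamma}$ added to $\eta$. Indeed, the cells that meet the axes cover an area of at most $4c\gamma$ in $Q$, and $|\bW-\Wbar|\leq1$ on them.

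\subsection{Comparison with the Original Statement} \label{sbs:compare}

In \cite[Thm.~1]{rhv}, the bounds \eqref{eqn:conclusion} are asserted for $1\leq k\leq K$, where $K$ is the number of communities, with $\pi/2$ in place of $\sqrt2$ and with
\begin{equation} \label{eqn:printed}
4A_wc\gamma+\beta(\chi,N)N^{-1}+\epsilon(c)
\end{equation}
in place of $\eta$. The hypotheses are Assumption 1, a lower bound on $N$ \cite[AS4]{rcr}, and
\begin{equation} \label{eqn:printed_tail}
\int_{|v|\geq c}\int_{|u|\geq c}\bW(u,v)\,du\,dv<\epsilon(c).
\end{equation}
Thm.~\ref{thm:main} drops the lower bound on $N$, and $\sqrt2<\pi/2$. The remaining differences are corrections.

\medskip
\noindent\textbf{Noise.} The proof in \cite{rhv} passes from matrices to kernels with the factor $N^{-1}$, whereas by \eqref{eqn:scale} the factor is $\gamma$. So corrected, its noise term is $\gamma\beta$, and our term $\gamma\rho$ is never larger. In the range \eqref{eqn:range} we obtain \eqref{eqn:printed} itself. This range includes any fixed value of $N\gamma$ once $N$ is large, and it cannot be enlarged by more than a constant factor (Sec.~\ref{sbs:ex_noise}).

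\medskip
\noindent\textbf{Tail.} The only role of \eqref{eqn:printed_tail} in \cite{rhv} is to bound the $L^2$ norm of $\bW-\Wbar$ outside the central square by $\epsilon(c)$. It implies neither that bound nor the theorem (Sec.~\ref{sbs:ex_tail}). Assumption 2 states the bound that is needed.

\medskip
\noindent\textbf{Ordering.} Unlike its proof, the main text of \cite{rhv} orders eigenvalues by absolute value, and then the eigenvalue bound can fail (Sec.~\ref{sbs:ex_order}). Only the sign is at issue. Under that ordering, the eigenvector bound holds with the same proof. Also $\big||\lambda_k(\bW_N)|-|\lambda_k(\bW)|\big|\leq\eta$, because moving every member of a family by at most $\eta$ moves its $k$th largest member by at most $\eta$.

\subsection{Expressive Power of Graph Convolutions}

The next result is \cite[Thm.~2]{rhv} without its full-rank hypothesis; see also \cite[Thm.~4.1]{wz}. The proof is standard interpolation, and we claim no novelty for it.

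\begin{theorem}[Universality of graph convolutions] \label{thm:power}
Let $\bM=\bV\boldsymbol{\Lambda}\bV^\top\in\R^{N\times N}$, with $\bV$ orthogonal, have distinct real eigenvalues $\lambda_1,\ldots,\lambda_N$. Suppose that $\bV^\top\bx$ has no zero entry, and write $\hat\by=\sum_{k=0}^{K-1}h_k\bM^k\bx$.
\begin{enumerate}
\item For each $K\geq1$, the coefficients can be chosen so that $\bV^\top\hat\by$ has no zero entry.
\item For $K=N$ and each $\by\in\R^N$, they can be chosen so that $\hat\by=\by$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

\section{Examples} \label{sec:ex}

The examples below justify the corrections in Sec.~\ref{sbs:compare}; the proof of Thm.~\ref{thm:main} does not use them. Throughout, $\chi<1/2$ is fixed, $N$ is even and large, and $\bB_a$ is the indicator of $[-a,a]^2$. In each example $A_w$ is bounded and the maximum degree of the kernel is bounded away from zero, so the size condition \cite[AS4]{rcr} is met.

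\subsection{An Example for the Noise Term} \label{sbs:ex_noise}

\noindent\textbf{Setup.} Let $c=n\gamma/2$ and $\bW=\frac12\bB_c$. Then $A_w=0$ and $\lambda_2(\bW)=0$. Both \eqref{eqn:printed_tail} and Assumption 2 hold with arbitrarily small $\epsilon(c)$.

\medskip
\noindent\textbf{Results.} With probability at least $1-\chi$, under either ordering,
\begin{equation} \label{eqn:lower}
|\lambda_2(\bW_N)|\geq\gamma\sqrt N/14;
\end{equation}
see Appendix~\ref{app:details}. Since $\beta N^{-1}\sim\sqrt{(\log N)/N}$, the bound \eqref{eqn:printed} fails when $N\gamma\geq15\sqrt{\log N}$. The example also shows that our term $\gamma\rho$ has the right order.

\subsection{Examples for the Tail Assumption} \label{sbs:ex_tail}

\noindent\textbf{Setup.} Let $\gamma=1/n$, so that the grid spans $[-1/2,1/2]$. Each kernel below equals $1$ on $[-c,c]^2$ and at all pairs of grid points. Thus $A_w=0$, the bound \eqref{eqn:printed} is $\epsilon(c)+o(1)$, and $\bW_N=\bB_{1/2}$ almost everywhere. In particular, $\lambda_1(\bW_N)=1$ and $\lambda_2(\bW_N)=0$.

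\medskip
\noindent\textbf{Results.} Condition \eqref{eqn:printed_tail} is insufficient for three separate reasons.
\begin{enumerate}
\item[(a)] \textit{It uses the $L^1$ norm.} Let $c=1/2$ and let $\bW$ be $\bB_{1/2}$ plus the indicator of $[1,3/2]^2$. The integral in \eqref{eqn:printed_tail} is $1/4$, but $\lambda_2(\bW)=1/2$.
\item[(b)] \textit{It omits the strips where only one variable is large.} Let $c=1/2$ and let $\bW$ be the indicator of $\{(u,v)\in[-2,2]^2:\min(|u|,|v|)\leq1/2\}$. The integral is $0$, but the Rayleigh quotient of the indicator of $[-2,2]$ gives $\lambda_1(\bW)\geq7/4$.
\item[(c)] \textit{It does not control the sampled values.} Let $c=1/4$ and let $\bW$ be $\bB_{1/4}$, changed to $1$ at all pairs of grid points. Then $\bW$ vanishes almost everywhere outside $[-c,c]^2$, but $\lambda_1(\bW)=1/2$.
\end{enumerate}

\subsection{An Example for the Ordering} \label{sbs:ex_order}

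\noindent\textbf{Setup.} Let $\gamma=1/n$, $c=1/2$ and $\bW(u,v)=\frac12\big(1+\cos2\pi(u+v)\big)\bB_{1/2}(u,v)$. Then $A_w=\pi$ and there is no tail, so \eqref{eqn:printed} can be taken to tend to zero.

\medskip
\noindent\textbf{Results.} Expanding the cosine shows that the nonzero eigenvalues are $1/2$, $1/4$ and $-1/4$. Ordering by absolute value allows either of $\pm1/4$ to be $\lambda_2(\bW)$. The eigenvalue $\lambda_2(\bW_N)$ cannot be close to each of them with probability above $1/2$.

\section{Appendix} \label{sec:app}

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

Prop.~\ref{prop:noise} bounds the noise in operator norm, and Prop.~\ref{prop:perturb} turns an operator norm bound into \eqref{eqn:conclusion}.

\begin{proposition}[Norm of the noise] \label{prop:noise}
The matrix $\bZ=\bA-\bP$ satisfies $\E\, e^{\op{\bZ}^2/4}\leq2^n$.
\end{proposition}

\begin{proof}
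Let $\bg$ be a standard Gaussian vector in $\R^n$, independent of $\bZ$. The Gaussian integral gives
\[
\E_\bg\, e^{\bg^\top\by}=e^{\|\by\|^2/2}\quad(\by\in\R^n),\qquad \E_\bg\, e^{\|\bg\|^2/4}=2^{n/2}.
\]
All integrands below are positive, so expectations may be exchanged.

Each entry of $\bZ$ satisfies $\E\, e^{s[\bZ]_{ij}}\leq e^{s^2/8}$ for $s\in\R$. Indeed, with $p=[\bP]_{ij}$, the logarithm of the left side is $\log(1-p+pe^s)-ps$. It vanishes at $0$ together with its derivative, and its second derivative is $q(1-q)\leq1/4$, where $q=pe^s/(1-p+pe^s)$.

Fix a unit vector $\bx$. In $\bg^\top\bZ\bx$, the independent entries $[\bZ]_{ij}$ have coefficients $g_ix_j+g_jx_i$ for $i<j$ and $g_ix_i$ for $i=j$. The squares of these coefficients sum to at most $2\sum_{i,j}g_i^2x_j^2=2\|\bg\|^2$. Therefore
\begin{equation} \label{eqn:one_direction}
\E_\bZ\, e^{\|\bZ\bx\|^2/2}=\E_\bg\E_\bZ\, e^{\bg^\top\bZ\bx}\leq\E_\bg\, e^{\|\bg\|^2/4}=2^{n/2}.
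\end{equation}

Now fix $\bZ$, choose a unit vector $\bv$ with $\|\bZ\bv\|=\op{\bZ}$, and let $\hat\bg=\bg/\|\bg\|$. Since $\bZ$ is symmetric,
\begin{equation} \label{eqn:amgm}
\frac{\bg^\top\bZ\bv}{\sqrt2}\leq\frac{\|\bg\|}{\sqrt2}\,\|\bZ\hat\bg\|\leq\frac{\|\bg\|^2}{4}+\frac{\|\bZ\hat\bg\|^2}{2}.
\end{equation}
Exponentiating and averaging over $\bg$ gives
\[
e^{\op{\bZ}^2/4}\leq\E_\bg\Big[e^{\|\bg\|^2/4}\,e^{\|\bZ\hat\bg\|^2/2}\Big].
\]
The vector $\bv$ no longer appears. Average over $\bZ$ and apply \eqref{eqn:one_direction} with $\bx=\hat\bg$ for each fixed $\bg$. The result is at most $2^{n/2}\,\E_\bg\, e^{\|\bg\|^2/4}=2^n$.
\end{proof}

\begin{proposition}[Perturbation of eigenpairs] \label{prop:perturb}
Let $T,T'$ be kernels with $\op{T-T'}\leq\eta$.
\begin{enumerate}
\item For all $k$, $|\lambda_k(T)-\lambda_k(T')|\leq\eta$.
\item Let $T\varphi=\lambda\varphi$ and $T'\varphi'=\lambda'\varphi'$, with $\|\varphi\|=\|\varphi'\|=1$ and $\langle\varphi,\varphi'\rangle\geq0$. If all eigenvalues of $T'$ on the orthogonal complement of $\varphi'$ are at distance at least $\delta>0$ from $\lambda$, then $\|\varphi-\varphi'\|\leq\sqrt2\,\eta/\delta$.
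\end{enumerate}
\end{proposition}

\begin{proof}
1. We may swap $T$ and $T'$ or negate both, so it suffices to show $\lambda_k(T)\leq\lambda_k(T')+\eta$ when $k\geq1$ and $\lambda_k(T)>0$. The span of the first $k$ eigenfunctions of $T$ has dimension $k$. It therefore contains a unit $f$ orthogonal to the first $k-1$ eigenfunctions of $T'$ with positive eigenvalue (to all of them, if there are fewer). Then
\[
\lambda_k(T)\leq\langle Tf,f\rangle\leq\langle T'f,f\rangle+\eta\leq\lambda_k(T')+\eta.
\]

2. Write $\varphi=a\varphi'+r$ with $r\perp\varphi'$ and $0\leq a\leq1$. The two terms on the right of
\[
(T'-T)\varphi=a(\lambda'-\lambda)\varphi'+(T'-\lambda)r
\]
are orthogonal, so $\eta\geq\|(T'-\lambda)r\|\geq\delta\|r\|$. Finally, $\|\varphi-\varphi'\|^2=2(1-a)\leq2(1-a^2)=2\|r\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The entries of $\bZ$ lie in $[-1,1]$, so $\op{\bZ}\leq n$ always. By Prop.~\ref{prop:noise} and Markov's inequality, $e^{\op{\bZ}^2/4}\leq2^n/\chi$ with probability at least $1-\chi$. On this event $\op{\bZ}\leq\rho$.

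Since $c\leq-u_1\leq u_N$, almost every $(u,v)\in Q$ lies in a cell $I_i\times I_j$. The corner $(u_i,u_j)$ of this cell is also in $Q$, because $c_-$ is a grid point. Assumption 1 thus gives $|\bW-\Wbar|\leq2A_w\gamma$ almost everywhere on $Q$, whose area is at most $4c^2$. By Assumption 2 and \eqref{eqn:scale},
\[
\op{\bW-\bW_N}\leq\|\bW-\Wbar\|+\op{\bS_\bZ}\leq4A_wc\gamma+\epsilon(c)+\gamma\rho=\eta.
\]
Prop.~\ref{prop:perturb} with $T=\bW$, $T'=\bW_N$ and $\delta=\delta_k$ now gives \eqref{eqn:conclusion}. The upper bound on $\eta$ follows from $c\leq N\gamma/2$.

It remains to compare the constants. Since $\log_2(2N)\leq N$,
\[
\tfrac14\log_2(2N)\,\rho^2\leq n\log(2N)+\log_2(2N)\log(1/\chi)\leq\beta^2.
\]
In particular $\rho\leq\beta$ for $N\geq8$. The same holds for $4\leq N\leq7$, where $16^{n}\leq(2N)^N$, and for $N\leq3$, where $n^2\leq N\log(2N)$. Hence $\rho\max\{1,\frac12\sqrt{\log_2(2N)}\}\leq\beta$, and \eqref{eqn:range} implies $\gamma\rho\leq\beta N^{-1}$.
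\end{proof}

\subsection{Proof of Theorem \ref{thm:power}} \label{app:power}

With $h(t)=\sum_k h_kt^k$, we have $[\bV^\top\hat\by]_i=h(\lambda_i)[\bV^\top\bx]_i$. For the first claim take $h=1$. For the second take
\[
h(t)=\sum_{i=1}^N\frac{[\bV^\top\by]_i}{[\bV^\top\bx]_i}\prod_{j\neq i}\frac{t-\lambda_j}{\lambda_i-\lambda_j},
\]
which has degree less than $N$ and gives $\bV^\top\hat\by=\bV^\top\by$. \qed

\subsection{Details for Sec.~\ref{sbs:ex_noise}} \label{app:details}

Here $\bP=\frac12\mathbf{1}\mathbf{1}^\top$. Let $\mu_1\geq\ldots\geq\mu_n$ be the eigenvalues of $\bA$, and work on the event $\op{\bZ}\leq\rho$. By Prop.~\ref{prop:perturb}, $|\mu_1-n/2|\leq\rho$ and $|\mu_i|\leq\rho$ for $i\geq2$. The entries of $\bA$ are $0$ or $1$, so $\mu_1\leq n$, $\operatorname{tr}\bA\geq0$, and $\sum_i\mu_i^2=\mathbf{1}^\top\bA\mathbf{1}\geq n^2/2-n\rho$. Consequently,
\[
\sum_{i\geq2}\mu_i^2\geq\frac{n^2}{4}-2n\rho-\rho^2,\qquad \sum_{i\geq2}\mu_i\geq-n.
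\]
For $i\geq2$ we have $\mu_i^2+\rho\mu_i\leq\rho(|\mu_i|+\mu_i)\leq2\rho\max\{\mu_2,0\}$. Summing over $i\geq2$ gives
\[
\frac{n^2}{4}-3n\rho-\rho^2\leq2n\rho\max\{\mu_2,0\}.
\]
Since $\rho\sim2\sqrt{n\log2}$ and $16\sqrt{\log2}<14$, it follows that $\mu_2\geq\sqrt N/14$ for large $N$. Thus $\bW_N$ has two eigenvalues $\gamma\mu_1\geq\gamma\mu_2\geq\gamma\sqrt N/14$, which proves \eqref{eqn:lower} under either ordering. \qed

\end{document}
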